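# Cardinality constraints and Landau's function

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the coefficients of a facet can be in the convex hull of the vectors satisfying one or two global cardinality constraints with a common domain and common bounds. If all lower bounds are zero, the coefficients 0 and ±1 are known to suffice. For a single constraint with arbitrary bounds, we give a complete linear description in the original variables, in which every inequality has at most two distinct coefficients. For two constraints, every finite set of positive integers occurs among the coefficients of some facet, even if the constraints only require each value to be used once or twice. For full-dimensional polytopes on a domain of $m+1\ge 3$ consecutive integers, the largest entry of a primitive facet normal is $m-1$ for one constraint. For two constraints it equals, up to a factor polynomial in $m$, the largest order of a permutation of $m$ elements, and hence is $\exp((1+o(1))\sqrt{m\ln m})$.

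**Keywords** Global cardinality constraint · Polyhedral combinatorics · Facet coefficients · Landau's function

## 1 Motivation

Let $D=\{d_0<\dots<d_m\}$ be a set of real numbers, indexed by $K=\{0,\dots,m\}$, and let $0\le l_k\le u_k$ $(k\in K)$ be integers. The constraint $cardinality(x,J;l,u)$ of Régin (1996) requires that $x_j\in D$ for $j\in J$, and that between $l_k$ and $u_k$ of these variables equal $d_k$. We consider the system

$$cardinality(x,J_1;l,u),\qquad cardinality(x,J_2;l,u) \tag{1}$$

and the convex hull $P_I$ of its solutions, which we assume to exist.

Write $x(S)=\sum_{j\in S}x_j$. The *sum inequalities* bound $x(S)$ by its minimum and its maximum over the solutions, for each $S\subseteq J_1$ and each $S\subseteq J_2$. Explicit right-hand sides appear in Hooker (2012, Sect. 7.10.1). Inequalities of this kind describe the convex hull of one *alldifferent* constraint (Williams and Yan 2001) and of alldifferent systems with the inclusion property (Magos et al. 2012; Di Summa 2015). Mourtos (2016, Theorem 15) proves that they describe $P_I$ when $l=0$. He also shows by an example that, contrary to an earlier claim, they can fail for a single constraint with one positive lower bound, and he leaves the case of general bounds open.

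Two other works are close to the case of a single constraint. Yan and Williams (2007) study convex hull representations of the *at_least* predicate, which imposes a lower bound on one value only. Kim et al. (2022) use majorization to convexify permutation-invariant sets by means of additional variables.

These results suggest a quantitative question: *once lower bounds are present, how large can the coefficients of a facet be?* This determines whether a convex hull relaxation in the original variables can be written with small numbers. The same issue has recently been examined for a parity-constrained matching polytope (Nägele et al. 2026), but it appears not to have been raised for cardinality constraints.

Let $D$ consist of $m+1$ consecutive integers, and scale each facet normal of a full-dimensional polytope so that its entries are coprime integers. Denote by $\Delta_1(m)$ and $\Delta_2(m)$ the largest absolute value of such an entry for one and for two constraints, respectively, over all bounds and all numbers of variables. Let $g(m)$ be the largest least common multiple of positive integers with sum at most $m$, i.e., the largest order of a permutation of $m$ elements. Landau (1903) proved that $\ln g(m)\sim\sqrt{m\ln m}$.

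**Theorem 1** *For $m\ge2$, $\Delta_1(m)=m-1$. There is an absolute constant $\kappa$ such that, for all sufficiently large $m$,*

$$g(m)/m\;\le\;\Delta_2(m)\;\le\;m^{\kappa}g(m).$$

We first express valid inequalities through convex functions (Sect. 2). We then describe the polytope of a single constraint and determine when the sum inequalities suffice for it (Sect. 3). For two constraints, we construct facets with prescribed coefficients, which yields the lower bound on $\Delta_2$ (Sect. 4), and then prove the upper bound (Sect. 5).

## 2 The polytope and its valid inequalities

Following Mourtos (2016), let $J=J_1\cup J_2$, $T=J_1\cap J_2$ and $I_c=J_c\setminus T$ for $c=1,2$. We allow $I_1=I_2=\emptyset$, which is the case of a single constraint. Put $w_k=u_k-l_k$ and $t^+=\max\{t,0\}$.

At any solution, the numbers of occurrences of $d_k$ in $I_1$, $I_2$ and $T$ form a point of

$$B_k=\{(y^1,y^2,y^T)\ge0:\ l_k\le y^c+y^T\le u_k,\ c=1,2\}.$$

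The points of $B_k$ are exactly those that can be written as

$$y^c=a+z^c,\quad y^T=l_k-a+b,\qquad 0\le a\le l_k,\quad b,z^c\ge0,\quad b+z^c\le w_k\quad(c=1,2). \tag{2}$$

Indeed, every such point lies in $B_k$, and for the converse one takes $a=(l_k-y^T)^+$ and $b=(y^T-l_k)^+$.

A function $\phi$ on $D$ is extended to $[d_0,d_m]$ by linear interpolation, and we write $\phi_k=\phi(d_k)$. A *kink* of $\phi$ is an index $0<k<m$ at which its slope changes. A *triple* $f=(\phi,\psi,\chi)$ consists of three such functions, and is *convex* if all three are. By (2), the maximum of $\phi_ky^1+\psi_ky^2+\chi_ky^T$ over $B_k$ is

$$R_k(f)=l_k\max\{\phi_k+\psi_k,\ \chi_k\}+w_k\max\{\phi_k^++\psi_k^+,\ \chi_k\}. \tag{3}$$

Hence every solution satisfies

$$\sum_{j\in I_1}\phi(x_j)+\sum_{j\in I_2}\psi(x_j)+\sum_{j\in T}\chi(x_j)\le\sum_{k\in K}R_k(f). \tag{4}$$

If $f$ is convex, (4) holds on all of $P_I$. A *linearization* of (4) is then obtained by selecting, for each variable, one affine piece of its function. Its coefficients are slopes of $\phi$, $\psi$ and $\chi$. On $[d_0,d_m]^J$, (4) is equivalent to the set of all its linearizations.

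**Lemma 2** *A point of $[d_0,d_m]^J$ belongs to $P_I$ if and only if it satisfies (4) for every convex triple.*

The proof, given in the Appendix, combines two classical devices: testing majorization by convex functions (Hardy et al. 1952), and rounding with a common random threshold (see, e.g., Bertsimas et al. 1999). The lemma gives an infinite system. Our task is to find out which triples are needed.

We also use the following form of the swapping argument in Mourtos (2016, Proposition 3).

**Lemma 3** *Let $X\subseteq\mathbb R^J$ be invariant under permutations of the coordinates in $G\subseteq J$. Suppose that $X$ contains two points whose restrictions to $G$ differ in exactly one coordinate. Then any linear equation satisfied by $X$ has equal coefficients on $G$.*

*Proof* If $|G|\ge2$, one of the two restrictions is not constant. By invariance, two different values can be placed at any two positions of $G$. Swapping them shows that the two coefficients agree. □

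## 3 A convex hull relaxation for a single constraint

In this section $J_1=J_2=J$ and $n=|J|$, and we write $P$ for $P_I$. For indices $p<k<q$ in $K$, define

$$V(t)=\max\Big\{\frac{d_p-t}{d_k-d_p},\ \frac{t-d_q}{d_q-d_k}\Big\}.$$

This function has roots $d_p$ and $d_q$ and a single kink at $k$. For $S\subseteq J$, consider the inequality

$$\sum_{j\in S}\frac{d_p-x_j}{d_k-d_p}+\sum_{j\in J\setminus S}\frac{x_j-d_q}{d_q-d_k}\;\le\sum_{p<i<q}l_iV(d_i)+\sum_{i<p\text{ or }i>q}u_iV(d_i). \tag{5}$$

**Theorem 4** *For arbitrary $D$, $l$ and $u$, the polytope $P$ is described by the sum inequalities and (5).*

*Proof* Here $\phi$ and $\psi$ do not occur on the left of (4), and (3) is smallest when both are sufficiently negative constants. By Lemma 2, a point of $[d_0,d_m]^J$ therefore lies in $P$ if and only if

$$\sum_{j\in J}\chi(x_j)\le\sum_{k\in K}(l_k\chi_k+w_k\chi_k^+) \tag{6}$$

for all convex $\chi$. Inequalities (5) are the linearizations for $\chi=V$, so they are valid.

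Let $x\notin P$ satisfy the sum inequalities. Then $x\in[d_0,d_m]^J$. Among the convex functions for which $x$ violates (6), choose $\chi$ so that as many as possible of its values $\chi_k$ and its changes of slope are zero. Consider the functions for which each of these numbers is zero or has the same sign as for $\chi$. They form a pointed polyhedral cone on which both sides of (6) are linear. Hence (6) is violated on an extreme ray. By the choice of $\chi$, no further number vanishes on that ray. Thus the equations expressing the vanishing of these numbers determine $\chi$ up to a scalar.

Suppose that $\chi$ has $\rho$ kinks. The functions with no other kinks form a space of dimension $\rho+2$. By convexity, either $\chi$ has at most two zeros in $D$, or its zeros form an interval with no kink in its interior. So the equations $\chi_k=0$ that $\chi$ satisfies have rank at most 2 on this space. It follows that $\rho\le1$, and that $\chi$ has at least two zeros in $D$ if $\rho=1$.

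If $\chi$ is affine, or vanishes on one side of its kink, then all nonzero coefficients of any linearization are equal. A valid inequality of this form follows from the sum inequalities, so $x$ cannot violate it. Hence $\chi$ has one kink $k$ and zeros at indices $p<k<q$. It is then a positive multiple of $V$, and $x$ violates (5). □

**Proposition 5** *Let $P$ be full-dimensional and $\emptyset\ne S\ne J$. Put*

$$s_p=|S|-\sum_{i<p}u_i-\sum_{p<i<k}l_i,\qquad s_q=n-|S|-\sum_{i>q}u_i-\sum_{k\le i<q}l_i.$$

*Then (5) defines a facet if and only if at least two integers $t$ satisfy*

$$0\le t\le l_k,\qquad l_p\le s_p-t\le u_p,\qquad l_q\le s_q+t\le u_q. \tag{7}$$

*Proof* Let $o_i$ be the number of occurrences of $d_i$ at a solution. The solution satisfies (5) at equality if and only if $x_j\le d_k$ on $S$, $x_j\ge d_k$ on $J\setminus S$, and

$$o_i=l_i\quad(p<i<q),\qquad o_i=u_i\quad(i<p\text{ or }i>q). \tag{8}$$

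If exactly $t$ variables of $S$ equal $d_k$ at such a solution, then $o_p=s_p-t$ and $o_q=s_q+t$. Hence (7) lists the possible values of $t$, and $t$ determines both $x(S)$ and $x(J\setminus S)$. If at most one value is possible, the face has dimension at most $n-2$.

Otherwise two consecutive values are possible. The face then contains two solutions that differ only in one variable of $S$, which moves from $d_p$ to $d_k$, and one variable of $J\setminus S$, which moves from $d_k$ to $d_q$. By Lemma 3, an equation satisfied by the face has a constant coefficient $\alpha$ on $S$ and a constant coefficient $\alpha'$ on $J\setminus S$. Moreover, $\alpha(d_k-d_p)+\alpha'(d_q-d_k)=0$. The equation is therefore unique up to a scalar. □

**Corollary 6** *Let $P$ be full-dimensional. The sum inequalities fail to describe $P$ if and only if there are indices $p<k<q$ with $l_p<u_p$, $l_q<u_q$ and*

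$$l_k>\max\Big\{0,\ n-\sum_{i\ne k}u_i\Big\}.$$

*Proof* By Theorem 4, they fail if and only if some inequality (5) with $\emptyset\ne S\ne J$ defines a facet. By Proposition 5, this happens for given $p<k<q$ exactly when $l_k\ge1$ and some solution satisfies (8), $o_p>l_p$ and $o_q<u_q$. (Given such a solution, take $S=\{j:x_j<d_k\}$ and $t=0,1$.)

List $w_0$ copies of 0, then $w_1$ copies of 1, and so on. A solution leaves $u_i-o_i$ copies of $i$ unused, and $s=\sum_iu_i-n$ copies in total. A solution as above thus exists exactly when two entries of the list at distance $s$ equal $p$ and $q$. Full dimension implies $n>\sum_il_i$, so $s$ is smaller than the length of the list. Consequently, two entries at distance $s$ lie strictly on opposite sides of $k$ if and only if the list has entries on both sides of $k$ and $w_k<s$. The last inequality reads $l_k>n-\sum_{i\ne k}u_i$. □

As the two entries slide along the list, the pair $(p,q)$ takes $O(m)$ values. For each $(p,k,q)$, the left-hand side of (5) is largest for $S=\{j:x_j<d_k\}$. After sorting $x$ and computing prefix sums, each such inequality is checked in constant time. A full-dimensional $P$ can therefore be separated in $O(n\log n+m^2)$ arithmetic steps.

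*Example 1* For $D=\{0,1,2\}$, $n=4$, $l=[0,1,0]$ and $u=[2,2,2]$, inequality (5) with $S=\{3,4\}$ is $x_1+x_2-x_3-x_4\le3$. This is the facet found in Mourtos (2016, Example 4).

Next, let $D=\{0,\dots,m\}$ with $m\ge2$, and $n=2$. Let all upper bounds be 1, let $l_1=1$, and let the other lower bounds be 0. Then $(p,k,q)=(0,1,m)$ and $S=\{2\}$ give the facet $x_1-(m-1)x_2\le1$.

On consecutive integers, (5) can be scaled to have the coefficients $-(q-k)$ and $k-p$, whose absolute values are at most $m-1$. Together with Example 1, this proves $\Delta_1(m)=m-1$.

## 4 Facet-defining inequalities for two constraints

In this section all values have the same bounds, denoted by $l$ and $u$. We assume $1\le l<u$ and put $w=u-l$.

Choose integers $h\ge1$, $r\ge2$ and $1\le v_0<v_1<\dots<v_r$, and let $D=\{-h,\dots,v_r\}$. Call $v_i$ a *valley* if $i$ is even and a *peak* if $i$ is odd. Let $e_i$ be the valley among $v_{i-1}$ and $v_i$, and define

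$$\gamma_0=0,\qquad\gamma_i=\gamma_{i-1}+\frac{e_i}{v_i-v_{i-1}}\quad(i=1,\dots,r). \tag{9}$$

Table 1 specifies a solution $x^*$ of (1), and thereby the sizes of $I_1$, $T$ and $I_2$. The numbers $\nu_v$ are arbitrary integers in $[l,u]$, not all equal to $l$ and not all equal to $u$.

**Table 1** Number of occurrences of each value at $x^*$

| Value $v$ | in $I_1$ | in $T$ | in $I_2$ |
|---|---|---|---|
| $v<0$ | $u$ | $0$ | $\nu_v$ |
| $0\le v<v_0$ | $l$ | $0$ | $\nu_v$ |
| a valley | $1$ | $l-1$ | $w+1$ |
| a peak | $0$ | $l+1$ | $w-1$ |
| any other $v>v_0$ | $0$ | $l$ | $w$ |

Put $v_{-1}=-h$ and $v_{r+1}=v_r$. Partition $I_2$ into sets $G_i$ with $i$ even, and $T$ into sets $G_i$ with $i$ odd $(0\le i\le r)$, so that $v_{i-1}\le x^*_j\le v_{i+1}$ for $j\in G_i$. A variable that fits into two sets may be put into either. By Table 1, each $G_i$ contains a variable with value $v_i$.

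**Theorem 7** *For this system $P_I$ is full-dimensional, and*

$$-x(I_1)+\sum_{i=1}^r\gamma_i\,x(G_i)\le\beta \tag{10}$$

*defines a facet, where $\beta$ is the value of the left-hand side at $x^*$.*

We first establish validity.

**Lemma 8** *Inequality (10) is valid for $P_I$.*

*Proof* Let $\phi(v)=-v$. Let $\psi(-h)=0$, and let $\psi$ have slope $\gamma_i$ on $[v_{i-1},v_{i+1}]$ for even $i$. Let $\chi(v)=-v$ for $v\le v_0$, and let $\chi$ have slope $\gamma_i$ on $[v_{i-1},v_{i+1}]$ for odd $i$. This triple is convex, $\psi\ge0$, and $\psi$ vanishes up to $v_1$.

By (9), $\eta=\chi-\psi$ equals $-v$ for $v\le v_0$ and at every valley, equals 0 at every peak, and is affine in between. In particular, $\phi\le\eta\le0$ for $v\ge v_0$.

We claim that, for each value $v$, the corresponding row of Table 1 maximizes

$$\phi(v)y^1+\psi(v)y^2+\chi(v)y^T=\psi(v)(y^2+y^T)+\big(\phi(v)y^1+\eta(v)y^T\big)$$

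subject to $y\ge0$ and $l\le y^c+y^T\le u$. The first term vanishes for $v<v_0$, and for $v\ge v_0$ it is maximized because the table has $y^2+y^T=u$. For $v<v_0$ the second term is $-v(y^1+y^T)$, which the table maximizes. For $v\ge v_0$ it is at most $\eta(v)(y^1+y^T)\le\eta(v)\,l$, and each of the last three rows attains this bound.

Thus $x^*$ satisfies (4) at equality. Consider the linearization that uses the piece of slope $\gamma_i$ for the variables of $G_i$. It is also tight at $x^*$, so it is (10). □

*Proof (Theorem 7)* For $i=1,\dots,r$, obtain $x^i$ from $x^*$ in two steps. First, swap the values of a variable of $G_{i-1}$ equal to $v_{i-1}$ and a variable of $G_i$ equal to $v_i$. Then change the variable of $I_1$ with value $e_i$ to 0.

The numbers of occurrences in $J_2$ do not change. In $J_1$, one peak now occurs $l$ times, the value 0 occurs $l+1\le u$ times, and all other numbers are as before. So $x^i$ is a solution. The left-hand side of (10) changes by $e_i-(\gamma_i-\gamma_{i-1})(v_i-v_{i-1})=0$.

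There are at least two values below $v_0$. By the assumption on $\nu$, two distinct such values $v,v'$ satisfy $\nu_v>l$ and $\nu_{v'}<u$. Changing one variable of $G_0$ from $v$ to $v'$ gives a further solution $x^0$ on the face.

Consider any equation satisfied by the face. By Lemma 3, it has a constant coefficient $-\theta$ on $I_1$ and a constant coefficient $\theta_i$ on each $G_i$. Comparing $x^0$ with $x^*$ gives $\theta_0=0$. Comparing $x^i$ with $x^*$ gives $(\theta_i-\theta_{i-1})(v_i-v_{i-1})=\theta e_i$. Hence $\theta_i=\theta\gamma_i$ for all $i$, and the affine hull of the face is a hyperplane.

Finally, swap in $x^*$ the value $v_0$ of a variable in $G_0$ with the value $v_2$ of a variable in $G_2$. Both variables belong to $I_2$, so the result is a solution, and it lies outside this hyperplane. □

The two constraints can be given the same size. Table 1 yields

$$|J_1|=l|D|+wh+\lceil r/2\rceil,\qquad|J_2|=l|D|+w(v_r-v_0+1)+\zeta,$$

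where $\zeta=\sum_v(\nu_v-l)$ can be any integer strictly between 0 and $w(h+v_0)$. Therefore $|J_1|=|J_2|$ holds for the admissible choice

$$h=v_r,\qquad\zeta=w(v_0-1)+\lceil r/2\rceil. \tag{11}$$

*Example 2* Let $l=1$, $u=2$, $h=3$ and $(v_0,v_1,v_2)=(1,2,3)$. At $x^*$, the values are $(-3,-3,-2,-2,-1,-1,0,1,3)$ on $I_1$, $(-3,-2,-1,0,0,1,1)$ on $G_0$, $(2,2)$ on $G_1=T$, and $(3,3)$ on $G_2$. Both constraints have 11 variables, and the facet is

$$-x(I_1)+x(T)+4x(G_2)\le36.$$

Since it involves both $I_1$ and $I_2$, the polytope $P_I$ is not the intersection of the convex hulls of the two constraints.

**Corollary 9** *Fix uniform bounds $1\le l<u$, and consider two constraints of equal size on a domain $\{-h,\dots,h\}$.*

*(i) For every finite set $\Gamma$ of at least two positive integers, some such system has a facet whose set of coefficients is exactly $\{-\tfrac12,0\}\cup\Gamma$.*

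*(ii) For every $h\ge4$, some such system has at least $2^{h-2}/(h-1)$ facets whose sets of coefficients are pairwise non-proportional.*

*In both cases $P_I$ is full-dimensional.*

*Proof* (i) Let $\delta_1,\dots,\delta_r\ge2$ be the consecutive differences of $\{0\}\cup2\Gamma$. Prescribe $v_i/v_{i-1}=(\delta_i+1)/\delta_i$ for odd $i$ and $v_i/v_{i-1}=\delta_i/(\delta_i-1)$ for even $i$. Choose $v_0$ so that all $v_i$ are integers. Then (9) gives $\gamma_i-\gamma_{i-1}=\delta_i$. Use (11) and divide (10) by 2.

(ii) Take $v_0=1$, $v_r=h$, $r=\lfloor h/2\rfloor$ and (11). The sizes of $I_1$, $T$ and $I_2$ do not depend on $v_1,\dots,v_{r-1}$. Hence all $\binom{h-2}{r-1}\ge2^{h-2}/(h-1)$ choices give facets of the same polytope. The only negative coefficient fixes the scale, and the numbers $\gamma_i$ then determine the $v_i$ by (9). □

If $l=0$, the sum inequalities describe $P_I$ by Mourtos (2016, Theorem 15). The same holds if $l=u$, because the lower bounds then follow from the upper ones. So these are the only uniform bounds for which the coefficients remain bounded as the domain grows.

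**Corollary 10** *For all sufficiently large $m$, $\Delta_2(m)\ge g(m)/m$. This bound is reached with any fixed uniform bounds $1\le l<u$.*

*Proof* Write $g(m)$ as a product of powers of distinct primes. Their sum is at most $m$, because a product of integers greater than 1 is at least their sum. For large $m$ the largest of them exceeds $\log_2m+2$, since otherwise $g(m)\le(\lfloor\log_2m\rfloor+2)!$, contrary to Landau's theorem. Discard the largest one. The product $Q$ of the others is at least $g(m)/m$.

Start with $v_0=1$, and repeat the following while prime powers remain. If some remaining prime power $q$ is coprime to $v_{i-1}$, put $v_i=v_{i-1}+q$ and remove $q$. Otherwise put $v_i=v_{i-1}+1$.

A unit step occurs only if all remaining primes divide $v_{i-1}$, so the next step removes a prime power. At the first unit step we have $v_{i-1}\le m$, so at most $\log_2m$ prime powers remain. Thus there are at most $\log_2m$ unit steps, and the process ends below $m-1$. Append $v_r=m-1$ and take $h=1$. Then $|D|=m+1$, and $r\ge2$ because $Q>1$.

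The primitive normal of (10) is obtained on multiplying by some $\theta>0$. Since $-1$ is a coefficient, $\theta$ is an integer. For a step that removes $q$, the number $\theta(\gamma_i-\gamma_{i-1})=\theta e_i/q$ is an integer, and $e_i\equiv v_{i-1}\pmod q$ is coprime to $q$. So $q$ divides $\theta$. Hence $Q$ divides $\theta$, and $-\theta$ is an entry of the primitive normal. □

## 5 An upper bound on the coefficients

The following result completes the proof of Theorem 1.

**Theorem 11** *There is an absolute constant $\kappa$ with the following property. For $D=\{0,\dots,m\}$ with $m\ge2$, and for arbitrary $J_1$, $J_2$, $l$ and $u$, the polytope $P_I$ is described by linear inequalities whose left-hand side coefficients are integers of absolute value at most $m^\kappa g(m)$.*

Let us outline the proof. We first reduce (4) to triples that are determined, up to a scalar, by simple linear equations. Applying Cramer's rule to these equations directly would give an exponential bound. We therefore split $K$ into a bounded number of intervals and solve the equations inside each one by interpolation, which introduces a common denominator of size at most $g(m)$. We arrange that this denominator does not enter the remaining equations, which have a bounded number of unknowns.

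Write $\phi''_k=\phi_{k-1}-2\phi_k+\phi_{k+1}$ for $0<k<m$. Given a triple $f=(\phi,\psi,\chi)$, let $\sigma_k=1$ if $\phi_k>0$ and $\sigma_k=0$ otherwise. Define $\tau_k$ from $\psi$ in the same way. The *forms of $f$* are the following linear forms in a variable triple $\tilde f=(\tilde\phi,\tilde\psi,\tilde\chi)$:

$$\tilde\phi''_k,\quad\tilde\psi''_k,\quad\tilde\chi''_k,\qquad\tilde\phi_k,\quad\tilde\psi_k,\qquad\tilde\chi_k-\tilde\phi_k-\tilde\psi_k,\quad\tilde\chi_k-\sigma_k\tilde\phi_k-\tau_k\tilde\psi_k.$$

The last two are the *links* at $k$. A form is *active* if it vanishes at $f$. Let $E=\{k\in K:\chi_k>\phi_k^++\psi_k^+\}$.

**Definition 12** A convex triple $f$ is *normal* if $\chi\ge\phi+\psi$ and no $k\in E$ is a kink of $\phi$ or $\psi$. A nonzero triple $f$ is *rigid* if its multiples are the only triples at which all its active forms vanish.

**Lemma 13** *Every $x\in[0,m]^J\setminus P_I$ violates (4) for some normal and rigid triple.*

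*Proof* By Lemma 2, $x$ violates (4) for some convex triple. Consider all convex triples that dominate this one pointwise and give the same values to both maxima in (3), for every $k$. They form a compact set, and $x$ violates (4) for each of them.

A member of this set with the largest sum of entries is normal. Indeed, replacing $\chi$ by $\max\{\chi,\phi+\psi\}$ on $D$ preserves convexity and both maxima. Also, if $k\in E$ were a kink of $\phi$, we could increase $\phi_k$ slightly and remain in the set, and likewise for $\psi$.

Among the normal triples for which $x$ violates (4), choose $f$ with the largest number of active forms. Let $C$ be the pointed polyhedral cone of triples at which every form of $f$ is zero or has the same sign as at $f$. For $\tilde f\in C$ we have $\tilde\phi_k^+=\sigma_k\tilde\phi_k$ and $\tilde\psi_k^+=\tau_k\tilde\psi_k$. Hence the forms of $f$ and the forms of $\tilde f$ take the same values at $\tilde f$. It follows that all members of $C$ are normal, and that both sides of (4) are linear on $C$.

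Thus (4) is violated on an extreme ray of $C$. By the choice of $f$, the forms vanishing on this ray are exactly the active forms of $f$. Their common kernel therefore has dimension 1. □

From now on, fix a normal and rigid triple $f$. All constants implied by the $O$-notation are absolute.

**Lemma 14** *The set $K$ can be partitioned into at most 27 intervals, called zones, such that each of $\phi$ and $\psi$ has a constant sign (negative, zero or positive) on each zone, and each zone is contained in $E$ or disjoint from $E$.*

*Proof* The sign of a convex function changes at most four times. So $K$ splits into at most 9 intervals $Y$ on which both signs are constant. It suffices to show that $Y\setminus E$ is empty or an interval.

Otherwise there are $i,j\in Y\setminus E$ with $j\ge i+2$ such that all points strictly between them lie in $E$. By normality, $\phi$ and $\psi$ are affine on $[i,j]$. So is $\phi^++\psi^+$, since the signs are constant. The convex function $\chi-\phi^+-\psi^+$ is then nonpositive at $i$ and $j$ but positive in between, a contradiction. □

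For a zone $Z$, let $\mathcal V_Z$ be the space of triples on $Z$ that annihilate all active forms involving only points of $Z$. It contains the restriction of $f$. Moreover,

$$\dim\mathcal V_Z\le13. \tag{12}$$

To see this, consider the members that vanish at the first two and the last two points of $Z$. They form a subspace of codimension at most 12. Extended by zero, each of them annihilates all active forms, and is therefore a multiple of $f$.

The *knots* of $Z$ are its endpoints, together with the kinks in $Z$ of $\chi$ and of those functions among $\phi,\psi$ that are positive on $Z$. Let $L$ be the least common multiple of the distances between consecutive knots of the same zone, taken over all zones. These distances have sum at most $m$, so

$$L\le g(m). \tag{13}$$

Call a triple $\tilde f$ on $K$ *small* if its entries are $O(m^5)$, the triple $L\tilde f$ is integral, and every active form takes an integer value at $\tilde f$. In particular, integral triples with entries $O(m)$ are small.

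**Lemma 15** *For every zone $Z$, the members of $\mathcal V_Z$, extended by zero, lie in the span of at most 15 small triples.*

*Proof* If $|Z|=1$, three unit triples suffice. So let $Z=\{s,\dots,t\}$ with $s<t$.

Let $U_\chi$ be the space of functions on $Z$ spanned by $1$, $k$ and the functions $(k-i)^+$, where $i$ is a kink of $\chi$ with $s<i<t$. Define $U_\phi$ and $U_\psi$ in the same way, except that $U_\phi=\{0\}$ if $\phi$ vanishes on $Z$, and likewise for $\psi$. Then $\mathcal V_Z$ consists of those members of $U=U_\phi\times U_\psi\times U_\chi$ that annihilate the active links in $Z$.

*Case 1: $Z\subseteq E$.* No link is active, so $\mathcal V_Z=U$. This space is spanned by integral triples with entries $O(m)$. By (12), at most 13 of them are needed.

*Case 2: $Z\cap E=\emptyset$, and $\phi,\psi\ge0$ on $Z$.* Here $\chi=\phi+\psi$ on $Z$, so every interior kink of $\phi$ or $\psi$ is a kink of $\chi$. Hence $\mathcal V_Z$ consists of the triples $(\tilde\phi,\tilde\psi,\tilde\phi+\tilde\psi)$ with $\tilde\phi\in U_\phi$ and $\tilde\psi\in U_\psi$. We conclude as in Case 1.

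*Case 3: $Z\cap E=\emptyset$, and $\phi$ or $\psi$ is negative on $Z$.* By symmetry, assume $\phi<0$. Let $\tau$ be the common value of $\tau_k$ on $Z$, and put

$$\tilde\eta=\tilde\chi-\tau\tilde\psi,\qquad\tilde\omega=\tilde\phi+(1-\tau)\tilde\psi.$$

The links at $k$ are $\tilde\eta_k-\tilde\omega_k$ and $\tilde\eta_k$. For $f$ itself, the corresponding functions satisfy $\omega\le\eta\le0$ and $\omega<0$. So at most one link is active at each point. For every member of $U$, the function $\tilde\eta$ is affine between consecutive knots.

On $U$, the active links at the knots imply all the others. Indeed, let $k$ lie strictly between consecutive knots $i$ and $j$.

- If $\eta_k=0$, the nonpositive affine function $\eta$ vanishes on $[i,j]$. The links $\tilde\eta_i$ and $\tilde\eta_j$ are then active, and their vanishing forces $\tilde\eta_k=0$.
- If $\eta_k=\omega_k$, the nonnegative concave function $\eta-\omega$ vanishes on $[i,j]$. Then $\omega$ is affine there, and so are its convex summands $\phi$ and $(1-\tau)\psi$. Hence $\tilde\eta-\tilde\omega$ is affine on $[i,j]$ for every member of $U$, and the active links at $i$ and $j$ force it to vanish at $k$.

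Consequently, the members of $\mathcal V_Z$ are exactly the triples produced by the following steps. They depend linearly on the parameters chosen.

(a) Choose $\tilde\phi\in U_\phi$ and, if $\tau=0$, also $\tilde\psi\in U_\psi$. The parameters are the coefficients of the spanning functions.

(b) At each knot $k$, give $\tilde\eta_k$ the value $\tilde\omega_k$ or 0 required by the active link. If no link is active, $\tilde\eta_k$ is a parameter. Interpolate linearly between the knots.

(c) If $\tau=1$, the values $\tilde\psi_s$ and $\tilde\psi_{s+1}$ are parameters. For $s<k<t$, put $\tilde\psi''_k=0$ if $k$ is not a kink of $\psi$, and $\tilde\psi''_k=-\tilde\eta''_k$ if $k$ is not a kink of $\chi$. When both rules apply they agree, because $k$ is then not a knot. When neither applies, $\tilde\psi''_k$ is a parameter.

(d) Put $\tilde\chi=\tilde\eta+\tau\tilde\psi$.

Let $N\le m^2$ be the product of the first and the last distance between consecutive knots of $Z$. Setting one parameter to $N$ and the others to 0, in all possible ways, gives a spanning set of $\mathcal V_Z$. Select a basis from it, which has at most 13 members.

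In each of these members, the functions chosen in (a) and the values of $\tilde\eta$ at the knots are multiples of $N$ of size $O(m^3)$. Hence $L\tilde\eta$ is integral, and $\tilde\eta$ itself is integral at $s$, $s+1$, $t-1$ and $t$. The function $\tilde\psi$ built in (c) has slopes $O(m^4)$ and values $O(m^5)$, and $L\tilde\psi$ is integral.

If $\tau=0$, extend each basis member by zero. An active form that involves only points of $Z$ vanishes at it. Any other active form involves only integer entries. So the extension is small.

If $\tau=1$, the convex function $\psi$ is positive at all points of $K$ on at least one side of $Z$. Reversing the order of $K$ before step (a) if necessary, we may assume that $\psi_k>0$ for all $k>t$. Let $a$ be the affine function that agrees with $\tilde\psi$ at $t-1$ and $t$. Extend the basis member by zero for $k<s$ and by $(0,a_k,a_k)$ for $k>t$. Its entries are $O(m^5)$ and become integers on multiplication by $L$. Write this extension as

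$$(\tilde\phi,0,\tilde\eta)+(0,\tilde\psi,\tilde\psi),$$

where the first summand is zero outside $Z$.

Active forms that involve only points of $Z$ vanish at the sum. Any other active form is an integer at the first summand. It is also an integer at the second summand, for the following reasons.

- Second differences centred at $k\le s$, and all other forms at $k<s$, involve only zeros and the integers $\tilde\psi_s$ and $\tilde\psi_{s+1}$.
- Second differences centred at $k\ge t$ vanish, because $\tilde\psi$ is affine from $t-1$ onwards.
- For $k>t$, the form $\tilde\phi_k$ vanishes, the form $\tilde\psi_k$ is not active, and both links vanish because $\tau_k=1$.

So the extension is small. It differs from the extension by zero by a linear combination of two further small triples, namely those equal to $(0,1,1)$ and to $(0,k,k)$ for $k>t$ and to zero elsewhere. This gives at most 15 triples in all. □

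*Proof (Theorem 11)* Let $f$ be normal and rigid. By Lemmas 14 and 15, $f$ lies in the span of linearly independent small triples $f_1,\dots,f_\rho$, where $\rho\le27\cdot15$.

Require all active forms of $f$ to vanish at $\sum_i\lambda_if_i$. This is a homogeneous system in $\lambda$ with integer coefficients of size $O(m^5)$. By rigidity, its solution space has dimension 1. Since $\rho$ is bounded, Cramer's rule gives a nonzero integer solution with entries of absolute value $m^{O(1)}$.

Then $L\sum_i\lambda_if_i$ is an integral triple and a nonzero multiple of $f$. After a change of sign if necessary, it is a positive multiple. By (13), its entries, and hence its slopes, are integers of absolute value at most $m^{O(1)}g(m)$. Positive scaling does not change (4). By Lemma 13, the linearizations of these inequalities, together with $0\le x_j\le m$ $(j\in J)$, describe $P_I$. □

If $P_I$ is full-dimensional, every linear description contains a positive multiple of each facet-defining inequality. Hence $\Delta_2(m)\le m^\kappa g(m)$. Together with Sect. 3 and Corollary 10, this proves Theorem 1.

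## 6 Concluding remarks

Lower bounds add one explicit and easily separated family of inequalities to the polytope of a single cardinality constraint. For two constraints they produce facets with arbitrarily many distinct coefficients. On consecutive integers, the largest coefficient grows faster than any polynomial in the size of the domain, but more slowly than any exponential, however many variables there are.

Theorem 11 bounds all facets of two constraints but does not list them, and we have not tried to optimize $\kappa$. Its proof also uses that the two constraints have the same bounds. It would be interesting to know whether different bounds, or a third constraint, can force exponentially large coefficients.

## 7 Appendix

*Proof of Lemma 2* Necessity was shown in Sect. 2. Let $x\in[d_0,d_m]^J$ satisfy (4) for all convex triples.

An *assignment* is an array $\xi\ge0$ with $\sum_k\xi_{jk}=1$ and $\sum_kd_k\xi_{jk}=x_j$ for all $j\in J$. Its *counts* $y=(y^1_k,y^2_k,y^T_k)_{k\in K}$ are the sums of $\xi_{jk}$ over $I_1$, $I_2$ and $T$. Let $B=\prod_kB_k$.

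We first show that some assignment has its counts in $B$. Let $f$ be any triple, and let $\check f$ consist of the largest convex minorants of its three functions. Consider the linear function $\sum_k(\phi_ky^1_k+\psi_ky^2_k+\chi_ky^T_k)$. Its minimum over all assignments is the left-hand side of (4) for $\check f$. This is at most $\sum_kR_k(\check f)\le\sum_kR_k(f)$, and the last sum is its maximum over $B$. So no linear function strictly separates the polytope of counts from $B$, and the two intersect.

Among the assignments with counts in $B$, choose one that maximizes $\sum_{j,k}d_k^2\xi_{jk}$. Represent its counts by numbers $a_k,b_k,z^c_k$ as in (2). Then

$$z^c_k>0\ \text{ implies that }\ b_i+z^c_i=w_i\ \text{ for all } i<k\ \text{ or for all } i>k. \tag{14}$$

Otherwise there is slack at some indices $i<k<i'$, and some $j\in I_c$ has $\xi_{jk}>0$. Move a small part of $\xi_{jk}$ to $\xi_{ji}$ and $\xi_{ji'}$, preserving the mean $x_j$. This changes only $z^c$ in (2), keeps the counts in $B$, and increases the objective.

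We now round the counts. A bar denotes prefix sums, e.g., $\bar a_k=a_0+\dots+a_k$ and $\bar a_{-1}=0$. A *rounding* of a real number is a random variable that equals its floor or its ceiling and has that number as its expectation. Let $\vartheta$ be uniform on $[0,1)$ and put $[t]=\lfloor t+\vartheta\rfloor$. Then $[t]-[t']$ is a rounding of $t-t'$ for all real $t,t'$.

Let $\hat a$, $\hat b$ and $\hat z^c$ be the integer sequences with prefix sums $[\bar a_k]$, $[\bar b_k]$ and $-[-\bar z^c_k]$. Define $\hat y$ from them by the equations in (2). Each of $\hat a_k,\hat b_k,\hat z^c_k$ is a rounding of $a_k,b_k,z^c_k$, respectively. The prefix sums of $\hat y^c$, $\hat y^T$ and $\hat b+\hat z^c$ are roundings of those of $y^c$, $y^T$ and $b+z^c$. In particular, the totals $|I_1|$, $|I_2|$ and $|T|$ are preserved.

All inequalities in (2) are immediate for the rounded numbers, except $\hat b_k+\hat z^c_k\le w_k$. If $z^c_k=0$, this follows from $\hat z^c_k=0$ and $b_k\le w_k$. Suppose that $z^c_k>0$. The total of $b+z^c$ is the integer $|J_c|-\sum_il_i$, so by (14) its prefix sum at $k-1$ or at $k$ is an integer. Hence $\hat b_k+\hat z^c_k$ is a rounding of $b_k+z^c_k\le w_k$. Thus $\hat y\in B$ for every $\vartheta$.

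Finally, let $\alpha\in\mathbb R^J$. For each of the three sets $G=I_1,I_2,T$, let $y^G$ denote its counts. Let $A_G(s)$ be the sum of the $s$ smallest coefficients $\alpha_j$ with $j\in G$, interpolated linearly between integers $s$. Since

$$x_j=d_m-\sum_{k<m}(d_{k+1}-d_k)(\xi_{j0}+\dots+\xi_{jk}),$$

and each of these partial sums of $\xi$ lies in $[0,1]$, we obtain

$$\alpha x\le\sum_G\Big(d_mA_G(|G|)-\sum_{k<m}(d_{k+1}-d_k)A_G(\bar y^G_k)\Big). \tag{15}$$

Let $\hat x$ be a solution with counts $\hat y$ that, within each $G$, gives the smaller values to the variables with the smaller coefficients. Then $\alpha\hat x$ equals the right-hand side of (15) with $\hat y$ in place of $y$. Since $A_G$ is affine between consecutive integers, the expectation of $\alpha\hat x$ equals the right-hand side of (15). So, for every $\alpha$, some solution $\hat x$ satisfies $\alpha\hat x\ge\alpha x$. Hence $x\in P_I$. □
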